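\documentclass{article}
\usepackage{amsmath,amssymb}
\title{The Annihilating Ideal of the Fisher-Bingham Integral\\
and Independence of its Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\def\C{{\bf C}}
\def\Qb{\overline{\bf Q}}
\def\QED{Q.E.D.\bigbreak}

\begin{document}
\maketitle

We determine all linear differential operators with polynomial coefficients
which annihilate the Fisher-Bingham integral on $S^n$, $n\ge1$.
At every real algebraic parameter, we also give a basis over $\Qb$
of the span of the values of its derivatives, divided by the area of the sphere.
Suppose that the quadratic part has distinct eigenvalues.
Then this basis is algebraically independent, always when $n$ is odd,
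and outside an explicit hypersurface when $n$ is even.

\section{Introduction}

A holonomic system expresses all derivatives of a function by finitely many of them.
Two questions arise once such a system is found.
Does it contain every differential equation of the function?
At a given point, can the values of the derivatives satisfy further relations?
We study these questions for the Fisher-Bingham integral
$$ F(x,y,r)=\int_{S^n(r)} e^{f(t)}\,|dt|,\qquad f(t)=t^Txt+yt,\qquad n\ge1 . $$
Here $S^n(r)$ is the sphere of radius $r$ in ${\bf R}^{n+1}$, $|dt|$ is the surface measure,
$y$ is a row vector, and $x$ is the symmetric matrix with diagonal entries $x_{ii}$
and off-diagonal entries $x_{ij}/2$.

Nakayama, Nishiyama, Noro, Ohara, Sei, Takayama and Takemura \cite{HGD}
gave a left ideal $I$ of the Weyl algebra which annihilates $F$.
They proved that, over the field of rational functions,
every differential operator is congruent modulo $I$ to a combination of the $2n+2$ monomials
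\begin{equation}\label{eq:S}
 1,\ \partial_{y_1},\ldots,\partial_{y_{n+1}},\ \partial_{y_1}^2,\ldots,\partial_{y_n}^2 .
\end{equation}
Koyama \cite{K1} proved their conjecture that $I$ is holonomic.
Koyama, Nakayama, Nishiyama and Takayama \cite{KNNT} proved that
the holonomic rank of $I$ is exactly $2n+2$.
Explicit Pfaffian systems are given in \cite{KNNT2} and \cite{KS},
and the latter also treats repeated eigenvalues.
These results do not decide whether $I$ is the whole annihilator of $F$,
and a rank over the rational functions does not control the values at a point.

In Section \ref{sec:ann}, we show that $I$ is never the whole annihilator,
and we give the missing generators.
They are $n+1$ operators of order three and, when $n$ is even, one operator of order $n+2$.

In Section \ref{sec:lin}, we replace the generic bound $2n+2$ by an exact count at each point.
Put
$$ d(x,y)=\#\{\mbox{distinct eigenvalues of }x\}+\dim{\rm span}(y,yx,yx^2,\ldots)\le 2n+2 .$$
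At every real algebraic $(x,y)$, including the points of the singular locus,
the values of all derivatives of $F$ at $(x,y,1)$ span a $\Qb$-vector space
of dimension exactly $d(x,y)$.

In Section \ref{sec:alg}, we assume in addition that $x$ has $n+1$ distinct eigenvalues,
and we divide the values by the area of the sphere.
For odd $n$, they generate a field of transcendence degree $d(x,y)$.
For even $n$, we prove this outside an explicit hypersurface
and show that exceptional points do exist.
We do not determine all the exceptional points.
In Section \ref{sec:mle}, we deduce that a maximum likelihood estimate from algebraic data
is not algebraic unless it is the uniform distribution.

The arithmetic part rests on the theorems of Siegel, Shidlovskii and Beukers on $E$-functions,
which are recalled in the Appendix.
The case $n=1$, $y=0$, ${\rm tr}\,x=0$ is contained in Siegel's theorem on Bessel functions \cite{Siegel}.
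Differential Galois groups are used for algebraic independence as in \cite{BBH}.
We study them by methods explained in Katz's book \cite{Katz}:
the Fourier transform, elements of rank one, and Gabber's torus trick.

\section{Annihilating Ideal of the Fisher-Bingham Integral}\label{sec:ann}

Throughout the paper, $p=n+1$.
Let $D$ be the Weyl algebra in the variables $x_{ij}$ $(i\le j)$, $y_i$ and $r$.
We write $x_{ji}=x_{ij}$, $\partial_i=\partial_{y_i}$, $\theta=r\partial_r$ and
$$ Y_i=y_i+2x_{ii}\partial_i+\sum_{j\ne i}x_{ij}\partial_j .$$
In this notation, the ideal $I$ of \cite{HGD} is generated by
\begin{align*}
 A_{ij}&=\partial_{x_{ij}}-\partial_i\partial_j, & B&=\sum_i\partial_i^2-r^2,\\
 C_{ij}&=Y_j\partial_i-Y_i\partial_j, & E&=\theta-\sum_iY_i\partial_i-n .
\end{align*}

\begin{theorem}\label{th:ann}
Let $n\ge1$. Let $J$ be the left ideal of $D$ generated by $I$, by
$$ K_i=\partial_i\partial_r^2-(\theta+2)Y_i\qquad(1\le i\le n+1), $$
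and, when $n$ is even, by
$$ H=\Big(\partial_r^2-\sum_iY_i^2\Big)^{n/2+1}. $$
Then $J={\rm Ann}_D F$, and $J$ is a maximal left ideal.
No $K_i$ belongs to $I$. When $n$ is even, $H$ does not belong to $I+\sum_iDK_i$.
\end{theorem}

\begin{example}\rm
For $n=1$, the new generators are
\begin{align*}
 &\partial_1\partial_r^2-(r\partial_r+2)(y_1+2x_{11}\partial_1+x_{12}\partial_2),\\
 &\partial_2\partial_r^2-(r\partial_r+2)(y_2+x_{12}\partial_1+2x_{22}\partial_2).
\end{align*}
For $n=2$, they are $K_1,K_2,K_3$ and $(\partial_r^2-Y_1^2-Y_2^2-Y_3^2)^2$.
\end{example}

As in \cite{K1}, we pass to the surface measure.
The plan of identifying an annihilator by proving maximality
is the one used in \cite{K2} for the Fisher integral on $SO(n)$.

Put $D'=\C\langle t,r,\partial_t,\partial_r\rangle$ with $t=(t_1,\ldots,t_p)$.
We have $[\partial_i,Y_j]=\delta_{ij}$ and $[Y_i,Y_j]=0$,
and both $x_{ij}$ and $A_{ij}$ commute with all $\partial_l$ and $Y_l$.
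Hence the substitution $t_i\mapsto\partial_i$, $\partial_{t_i}\mapsto-Y_i$,
which we denote by $P\mapsto\hat P$, gives an isomorphism
$\C\langle x_{ij},A_{ij}\rangle\otimes D'\simeq D$.
Put $\Delta=\sum\partial_{t_i}^2$ and $\vartheta=\sum t_i\partial_{t_i}$.
The operators $B,-C_{ij},E,K_i,H$ correspond to
$$ q=|t|^2-r^2,\qquad L_{ij}=t_i\partial_{t_j}-t_j\partial_{t_i},\qquad E'=\theta+\vartheta+1,$$
$$ K_i'=t_i\partial_r^2+(\theta+2)\partial_{t_i},\qquad H'=(\partial_r^2-\Delta)^{n/2+1}. $$
Let $J'\subset D'$ be the left ideal generated by them, where $H'$ is omitted for odd $n$.
Put $M=D'/J'$ and let $e\in M$ be the class of $1$.
Then $D/J\simeq\C[x]\otimes M$.
The theorem follows from three lemmas, which we prove afterwards.

\begin{lemma}\label{lem:kill}
The ideal $J$ annihilates $F$.
\end{lemma}

\begin{lemma}\label{lem:chart}
For every submodule $N\subset M$, either $N$ or $M/N$ is supported at the origin.
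Moreover, no $K_i$ belongs to $I$.
\end{lemma}

\begin{lemma}\label{lem:origin}
If $m\in M$ satisfies $t_1m=\cdots=t_pm=rm=0$, then $m=0$.
\end{lemma}

{\it Proof of Theorem \ref{th:ann}}\/.
By Kashiwara's equivalence \cite[Section 1.6]{HTT}, a $D'$-module supported at the origin
is a direct sum of copies of $\C[\partial_t,\partial_r]\delta$, where $t_i\delta=r\delta=0$.
By Lemma \ref{lem:origin}, $M$ has no non-zero submodule of this kind.
On such a module, $E'$ is diagonalizable with eigenvalues at most $-p$.
Since $E'e=0$, the module $M$ has no non-zero quotient of this kind either.
Lemma \ref{lem:chart} now shows that $M$ is simple or zero.
The same then holds for $D/J\simeq\C[x]\otimes M$.
Lemma \ref{lem:kill} gives $J\subset{\rm Ann}_DF\ne D$.
Hence $J$ is maximal and is equal to ${\rm Ann}_DF$.

Let $n$ be even.
The entire function $F=r^nF(r^2x,ry,1)$ vanishes to order exactly $n\ge2$ along $r=0$.
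Let $F_+$ be the distribution which is $F$ for $r>0$ and $0$ for $r<0$.
Then $\partial_r^j\bullet F_+=(\partial_r^j\bullet F)_+$ for $j\le n$.
Thus $I$ and the $K_i$ annihilate $F_+$.
On the other hand, $H-\partial_r^{n+2}$ has order at most $n$ in $\partial_r$,
so $H\bullet F_+$ contains $\delta'(r)$ with a non-zero coefficient.
Therefore $H\notin I+\sum DK_i$.
\QED

{\it Proof of Lemma \ref{lem:kill}}\/.
For $r>0$, the surface measure is the distribution $\mu=2r\delta(q)$.
Integration by parts gives $\hat P\bullet F=\int e^{f}\,(P\bullet\mu)\,dt$ for $P\in D'$.
The operators $q$, $L_{ij}$ and $E'$ annihilate $\mu$
by $q\delta(q)=0$, rotation invariance and homogeneity.
For any distribution $g=g(q)$, the chain rule gives
$$ K_i'\bullet(rg)=t_i(-6rg'+4r^3g'')+2t_i(3rg'-2r^3g'')=0,$$
$$ (\partial_r^2-\Delta)\bullet(rg)=-r\big(2(p+3)g'+4qg''\big). $$
Since $q\delta^{(j+2)}=-(j+2)\delta^{(j+1)}$, the second formula yields
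$$ (\partial_r^2-\Delta)\bullet r\delta^{(j)}(q)=(4j-2n)\,r\delta^{(j+1)}(q). $$
The factor vanishes at $j=n/2$. Hence $H'\bullet\mu=0$ for even $n$.
\QED

{\it Proof of Lemma \ref{lem:chart}}\/.
The module $M$ is supported on the complex cone $q=0$, which is irreducible because $p+1\ge3$.
The charts $t_i\ne0$ cover the cone minus the origin.
On the chart $t_1\ne0$, the functions $q,t_2,\ldots,t_p,r$ are local coordinates.
The corresponding commuting vector fields are
$$ \partial_q=\frac{1}{2t_1}\partial_{t_1},\qquad \xi_j=\frac1{t_1}L_{1j}\quad(j\ge2),\qquad
   X=\partial_r+\frac r{t_1}\partial_{t_1}. $$
Expanding both sides, we obtain
\begin{equation}\label{eq:X}
 E'=2\partial_q\,q+\sum_{j\ge2}t_j\xi_j+(rX-1),\qquad
 t_1X^2=K_1'+\partial_{t_1}(rX-1).
\end{equation}
Put $e'=Xe$. The first identity gives $re'=e$, so $e'$ generates $M$ on the chart.
The second gives $Xe'=0$. We also have $qe'=\xi_je'=0$.
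Thus, on this chart, $M$ is a quotient of the module defined by $q,\xi_2,\ldots,\xi_p,X$.
Under Kashiwara's equivalence, the latter is the structure sheaf
of the smooth connected variety $\{q=0,\ t_1\ne0\}$.
It is therefore simple, and its support is this whole variety.
The other charts are treated in the same way.

If $N$ is not supported at the origin, then $M/N$ vanishes on one chart,
hence on a dense open subset of the cone.
By the above description it vanishes on every chart. This proves the first claim.

On the chart $t_1\ne0$, the operators $q,L_{ij},E'$ lie in the left ideal
generated by $q$, the $\xi_j$ and $rX-1$.
If $K_1\in I$, this ideal contains $X^2$ by (\ref{eq:X}).
Near a point of the cone with $r=0$, the quotient by this ideal is an external tensor product
whose factor in the variable $r$ is defined by $rX-1$.
The class of $X^2$ in this factor is not zero,
because the leading coefficient of a left multiple of $rX-1$ vanishes at $r=0$.
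Hence $K_1\notin I$, and the same holds for each $K_i$.
\QED

{\it Proof of Lemma \ref{lem:origin}}\/.
Since $L_{ij}=\partial_{t_j}t_i-\partial_{t_i}t_j$, we have $L_{ij}m=0$.
We also have $L_{ij}Pe=[L_{ij},P]e$ for $P\in D'$.
By averaging over $SO(p)$, we can write $m=Pe$ with a rotation invariant $P$.
By the first fundamental theorem of invariant theory,
the invariant operators are spanned over $\C\langle r,\partial_r\rangle$
by the products $\Delta^i\vartheta^j|t|^{2l}$,
which may be followed by a power of $L_{12}$ when $p=2$.
As $|t|^2e=r^2e$, $\vartheta e=-(\theta+1)e$ and $L_{12}e=0$,
we may assume $P\in\C[\Delta]\langle r,\partial_r\rangle$.

Apply the identities
$$ \Delta|t|^2=(\vartheta+2)(\vartheta+p)+\sum_{i<j}L_{ij}^2,\qquad
   \sum_i\partial_{t_i}K_i'=(\vartheta+p)\partial_r^2+(\theta+2)\Delta $$
to $e$. We find that $J'$ contains
$$ P_1=(\theta-1)(\theta-n)-r^2\Delta,\qquad P_2=(\theta+2-n)\partial_r^2-(\theta+2)\Delta .$$
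Their terms of highest order in $\partial_r$ are $r^2\partial_r^2$ and $r\partial_r^3$.
For even $n$, the ideal $J'$ also contains $\partial_r^{n-1}P_2-rH'$,
whose term of highest order is $\partial_r^{n+1}$.
After division by these operators, we may assume
$$ P=b_0+b_1\partial_r+(c_0+c_1r)\partial_r^2+\sum_{j\ge3}d_j\partial_r^j , $$
where $b_0,b_1\in\C[\Delta,r]$ and $c_0,c_1,d_j\in\C[\Delta]$,
and where $d_j=0$ for $j>n$ if $n$ is even.

We show $P=0$.
Since $rP\in J'$, Lemma \ref{lem:kill} gives $\hat P\bullet F=0$.
On $x=0$, the operator $\hat\Delta=\sum Y_i^2$ becomes multiplication by $\kappa=|y|^2$.
Suppose $P\ne0$, and substitute for $\Delta$ a number $\kappa>0$ which keeps $P$ non-zero.
Then $P$ and $P_1$ annihilate
$$ u(r)=r^n\,{}_0F_1\big(p/2;\,\kappa r^2/4\big), $$
which is a constant multiple of $F(0,y,r)$.
This Bessel function has infinitely many complex zeros, so $u'/u$ is not rational.
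Therefore $P$ is a left multiple of $P_1$ in $\C(r)\langle\partial_r\rangle$.

If $P$ has order two, then $P=(c_0+c_1r)r^{-2}P_1$.
Its coefficient of order zero is $(c_0+c_1r)(n-\kappa r^2)/r^2$, which is not a polynomial.
Thus $P$ has order at least three, and its leading coefficient is a non-zero constant.
For odd $n$ this is impossible, because all solutions of $P$ are entire,
while $P_1$ has the solution $r^{p/2}K_{(n-1)/2}(\sqrt\kappa\,r)$.
This is a modified Bessel function with a logarithmic singularity.
For even $n$ it is also impossible.
Indeed, $P$ has order at most $n$ and $u$ vanishes to order $n$ at $r=0$,
so uniqueness for the initial value problem would give $u=0$.
Hence $P=0$ and $m=0$.
\QED

\section{Linear Relations at a Point}\label{sec:lin}

From now on, we put $r=1$ and fix a real point $(x,y)$.
Let $\Omega\subset\C$ be the algebraic closure of the field generated by its coordinates.
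We call the point {\it algebraic} when $\Omega=\Qb$.
Let $\sigma=2\pi^{p/2}/\Gamma(p/2)$ be the area of $S^n(1)$.
For a polynomial $g(t)$, put
$$ \langle g\rangle_s=\frac1\sigma\int_{S^n(1)}g(t)\,e^{sf(t)}\,|dt|
   =\frac1\sigma\,\big(g(\partial_y)\bullet F\big)(sx,sy,1). $$
The operators $A_{ij}$ and $E$ show that every derivative of $F/\sigma$ in $x,y,r$,
evaluated at $(x,y,1)$, has the form $\langle g\rangle_1$ with $g\in\Omega[t]$.

Let $\lambda_1<\cdots<\lambda_k$ be the distinct eigenvalues of $x$.
We denote by $m_i$ the multiplicity of $\lambda_i$
and by $\pi_i$ the orthogonal projection onto its eigenspace.
Put $\beta_i=|y\pi_i|^2/4$, and let $a$ be the number of non-zero $\beta_i$.
Then $d=d(x,y)=k+a$.
We denote by $g_1,\ldots,g_d$ the polynomials
$$ t^T\pi_it\quad(1\le i\le k),\qquad y\pi_it\quad(\beta_i\ne0). $$

\begin{theorem}\label{th:lin}
Let $n\ge1$ and let $(x,y)$ be any real point.
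\begin{enumerate}
\item The functions $\langle g_1\rangle_s,\ldots,\langle g_d\rangle_s$ are linearly independent over $\C(s)$.
Every $\langle g\rangle_s$ with $g\in\Omega[t]$ is a linear combination of them over $\Omega[s,s^{-1}]$.
\item If $(x,y)$ is algebraic, the numbers $\langle g_1\rangle_1,\ldots,\langle g_d\rangle_1$
form a basis of the $\Qb$-vector space spanned by
the values of all derivatives of $F/\sigma$ at $(x,y,1)$.
\end{enumerate}
\end{theorem}

\begin{example}\rm
Let $(x,y)$ be algebraic, with $x$ diagonal with distinct entries and with all $y_i\ne0$.
Then $d=2n+2$, and the values of the derivatives (\ref{eq:S}) of $F$ are linearly independent over $\Qb$.
On $S^2$, the dimension is $5$ for $x={\rm diag}(0,1,2)$, $y=(1,1,0)$,
and it is $4$ for $x={\rm diag}(0,0,1)$, $y=(1,0,1)$.
\end{example}

We use the one-dimensional representation of $F$ which underlies \cite{KW} and \cite{KS}. Put
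$$ W(z)=z+\sum_i\frac{\beta_i}{z-\lambda_i},\qquad \Phi(z)=\prod_i(z-\lambda_i)^{-m_i/2}, $$
where $\Phi>0$ for $z>\lambda_k$.
Let $\mathcal C$ be a contour which comes from $-\infty$,
goes counterclockwise around all the $\lambda_i$, and returns to $-\infty$.
Let $\mathcal O$ be the ring generated over $\Omega$ by $z$ and the $(z-\lambda_i)^{-1}$.
For $v\in\mathcal O[s,s^{-1}]$ and $s>0$, put
$$ [v]=\int_{\mathcal C}v\,\Phi\,e^{sW}dz . $$
Integration by parts gives
\begin{equation}\label{eq:nabla}
 [\nabla v]=0,\qquad \nabla v=v'+(\Phi'/\Phi+sW')v .
\end{equation}
Let $V$ be the $d$-dimensional $\Omega$-vector space spanned by
the functions $(z-\lambda_i)^{-1}$ and $\beta_i(z-\lambda_i)^{-2}$.
Equivalently, $V$ consists of the fractions $P/Q$ with $\deg P<d$, where
$$ Q=\prod_i(z-\lambda_i)\prod_{\beta_i\ne0}(z-\lambda_i). $$

\begin{lemma}\label{lem:rep}
For each $g\in\Omega[t]$, there is $v_g\in\mathcal O[s^{-1}]$ such that
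$$ \langle g\rangle_s=\frac{\Gamma(p/2)}{2\pi\sqrt{-1}}\,s^{1-p/2}\,[v_g]. $$
The elements $v_{g_1},\ldots,v_{g_d}$ form a basis of $V[s,s^{-1}]$ over $\Omega[s,s^{-1}]$. Moreover,
$$ \mathcal O[s,s^{-1}]=V[s,s^{-1}]+\nabla\mathcal O[s,s^{-1}]. $$
\end{lemma}

\begin{lemma}\label{lem:indep}
If $v_0,\ldots,v_N\in V\otimes\C$ and $\sum_js^j[v_j]=0$ for all $s>0$, then all the $v_j$ are zero.
\end{lemma}

\begin{lemma}\label{lem:E}
If $(x,y)$ is algebraic and $g\in\Qb[t]$, then $\langle g\rangle_s$ is an $E$-function of $s$.
\end{lemma}

{\it Proof of Theorem \ref{th:lin}}\/.
Part 1 follows from Lemmas \ref{lem:rep} and \ref{lem:indep} and (\ref{eq:nabla}).
Since $\frac{d}{ds}\langle g\rangle_s=\langle fg\rangle_s$, the vector
$$ G(s)=(\langle g_1\rangle_s,\ldots,\langle g_d\rangle_s)^T $$
satisfies a first order linear system with coefficients in $\Omega[s,s^{-1}]$.
In particular, $s=1$ is a regular point of this system for every $(x,y)$.
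Part 2 now follows from part 1, Lemma \ref{lem:E} and Beukers' theorem (A2).
\QED

{\it Proof of Lemma \ref{lem:rep}}\/.
For $z>\lambda_k$, let $v_g$ be the expectation of $g$ under the normal distribution
with mean $(z-x)^{-1}y^T/2$ and covariance $(z-x)^{-1}/(2s)$.
Then $v_g\in\mathcal O[s^{-1}]$, it is bounded as $z\to\infty$, and
$$ \int_{{\bf R}^p}g(t)\,e^{s(f(t)-z|t|^2)}dt=(\pi/s)^{p/2}\,v_g\,\Phi\,e^{s(W-z)} . $$
The left side is the Laplace transform, evaluated at $sz$, of
$$ \rho\mapsto\frac1{2\sqrt\rho}\int_{S^n(\sqrt\rho)}g\,e^{sf}|dt| . $$
We invert it at $\rho=1$.
The right side is $O(|z|^{-p/2})$, so the line of integration can be bent into $\mathcal C$.
This gives the formula. The second claim follows from
$$ v_{t^T\pi_it}=\frac{m_i}{2s(z-\lambda_i)}+\frac{\beta_i}{(z-\lambda_i)^2},\qquad
   v_{y\pi_it}=\frac{2\beta_i}{z-\lambda_i}. $$

For the last claim, note that $\Phi'/\Phi\in V$ and $W'\in1+V$.
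For $j\ge0$, the element $\nabla z^j$ is the sum of $sz^j$,
a polynomial of lower degree, and an element of $V[s]$.
For $j\ge1$, the element $\nabla(z-\lambda_i)^{-j}$ vanishes at infinity,
and its polar parts at the other eigenvalues lie in $V[s]$.
Its leading term at $\lambda_i$ is
$$ -s\beta_i(z-\lambda_i)^{-j-2}\ \ \mbox{if }\beta_i\ne0,\qquad
   -(j+m_i/2)(z-\lambda_i)^{-j-1}\ \ \mbox{if }\beta_i=0 . $$
All these leading coefficients are units of $\Omega[s,s^{-1}]$.
We can therefore remove successively the polynomial part of any element
and all its poles which are not allowed in $V$.
\QED

{\it Proof of Lemma \ref{lem:indep}}\/.
Suppose $v_N\ne0$, and write $v_N=P/Q$ with $\deg P<d$. Put
$$ \partial_w=\frac1{W'}\frac d{dz},\qquad h=\sum_{j=0}^N(-\partial_w)^j\Big(\frac{v_j\Phi}{W'}\Big). $$
Near $z=\infty$, we use $w=W(z)$ as a coordinate.
There $h$ has a convergent expansion $\sum_{l\ge0}h_lw^{-p/2-1-l}$.
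We move $\mathcal C$ into this region, integrate by parts, and apply Hankel's formula. This gives
$$ 0=\int h\,e^{sw}dw=2\pi\sqrt{-1}\,\sum_{l\ge0}\frac{h_l\,s^{p/2+l}}{\Gamma(p/2+1+l)} . $$
Hence $h=0$ near infinity, and everywhere by analytic continuation.

Let $\zeta\in\C$ be a point which is not a pole of $W$.
Let $\mu$ and $\nu$ be the orders at $\zeta$ of $W'$ and of $\Phi/(QW')$.
We define $\epsilon$ as follows.
\begin{itemize}
\item If $\zeta$ is not an eigenvalue, then $\nu=-\mu$, and we put $\epsilon=\mu$.
\item If $\zeta=\lambda_i$ with $\beta_i=0$, then $\nu=-m_i/2-1-\mu$, and we put $\epsilon=\mu+1$.
\end{itemize}
The operator $\partial_w$ lowers the order at $\zeta$ by at most $\mu+1$,
and by exactly $\mu+1$ when the order is negative.
Suppose that $o={\rm ord}_\zeta P$ is smaller than $\epsilon$.
Then $\nu+o<0$, so the term $j=N$ of $h$ has order exactly $\nu+o-N(\mu+1)$.
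Every other term has order at least $\nu-(N-1)(\mu+1)$, which is larger because $o<\mu+1$.
This contradicts $h=0$.

Thus $P$ vanishes to order at least $\epsilon$ at each $\zeta$.
The function $W'$ has $2a$ zeros counted with multiplicity, and $k-a$ of the $\beta_i$ vanish.
So the sum of the numbers $\epsilon$ is $2a+(k-a)=d>\deg P$, a contradiction.
\QED

{\it Proof of Lemma \ref{lem:E}}\/.
The function satisfies a linear differential equation over $\Qb(s)$ by Lemma \ref{lem:rep}.
Its Taylor series is $\sum_j\langle gf^j\rangle_0\,s^j/j!$.
The coefficients of $gf^j$ lie in a fixed number field.
Their number, their conjugates and a common denominator grow at most geometrically in $j$.
The moments $\langle t^\alpha\rangle_0$ are rational numbers in $[0,1]$,
so it remains to bound their denominators.
The non-zero moments are
$$ \langle t^{2\alpha}\rangle_0=\frac{\prod_i(2\alpha_i-1)!!}{p(p+2)\cdots(p+2|\alpha|-2)} . $$
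Let $|\alpha|\le N$, and let $\ell$ be a power of an odd prime.
Among $j$ consecutive terms of a progression with difference $2$,
the number of multiples of $\ell$ differs from $j/\ell$ by less than $1$.
So the denominator has at most $p$ more factors divisible by $\ell$ than the numerator,
and it has none if $\ell>2N+p$.
The power of $2$ in the denominator divides $(2N+p)!$.
Hence $2^{2N+p}\,{\rm lcm}(1,\ldots,2N+p)^{p}$ is a common denominator for $|\alpha|\le N$.
It grows at most geometrically in $N$.
\QED

\begin{remark}\rm\label{rem:complete}
When $(x,y)$ is algebraic and $d=2n+2$, the system of \cite{HGD} accounts for every linear relation at the point.
Evaluating $g(\partial_y)B\bullet F=0$ and $g(\partial_y)C_{ij}\bullet F=0$ there, we get
$$ \langle(|t|^2-1)g\rangle_1=0,\qquad \langle L_{ij}\bullet g+g\,(L_{ij}\bullet f)\rangle_1=0 . $$
In an eigenbasis of $x$, the leading forms of these polynomials span the ideal
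generated by $|t|^2$ and the $t_it_j$ $(i\ne j)$.
This ideal has codimension $2n+2$.
By Theorem \ref{th:lin}, there is no further linear relation over $\Qb$.
\end{remark}

\section{Algebraic Relations at a Point}\label{sec:alg}

In this section $x$ has $p=n+1$ distinct eigenvalues, so $k=p$ and all $m_i=1$.
When $a=p$, let $c_1,\ldots,c_{2p}$ be the values of $W$ at the zeros of $W'$, counted with multiplicity.
They are the critical values of $f$ on the complex sphere;
a zero $z$ corresponds to the critical point $t=(z-x)^{-1}y^T/2$.
We consider the following condition.
\begin{quote}
$(*)$ We have $a=p$, and the differences $c_i-c_j$ $(i\ne j)$ are pairwise distinct.
\end{quote}

Condition $(*)$ holds outside a hypersurface of the $(x,y)$-space.
Indeed, $W=z+y(z-x)^{-1}y^T/4$, so the discriminant of the polynomial with roots $c_i-c_j$
is a rational function of $(x,y)$.
To see that it is not zero, take $x={\rm diag}(2,4,\ldots,2^p)$ and $y=\varepsilon(1,2,\ldots,p)$.
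The critical values are then $2^i\pm i\varepsilon+O(\varepsilon^2)$, and $(*)$ holds for small $\varepsilon>0$.

\begin{theorem}\label{th:alg}
Let $(x,y)$ be a real algebraic point such that $x$ has $n+1$ distinct eigenvalues.
Suppose that $n$ is odd, or that $(*)$ holds.
Then $\langle g_1\rangle_1,\ldots,\langle g_d\rangle_1$ are algebraically independent over $\Qb$.
Consequently, the values of all derivatives of $F/\sigma$ at $(x,y,1)$
generate a field of transcendence degree $d(x,y)$,
and every polynomial relation among them over $\Qb$ follows from the linear ones.
\end{theorem}

Let $\mathcal G$ be the differential Galois group over $\C(s)$ of the system satisfied by $G(s)$.
It acts on the $d$-dimensional solution space $\mathcal S$.
We denote by $\mathcal G^0$ its identity component and by $\mathfrak g$ its Lie algebra.
Let $U(s)$ be the vector with entries $[(z-\lambda_i)^{-1}]$ $(1\le i\le p)$
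and $[\beta_i(z-\lambda_i)^{-2}]$ $(\beta_i\ne0)$.
By Lemma \ref{lem:rep}, $G$ is obtained from $s^{1-p/2}U$ by a matrix invertible over $\C[s,s^{-1}]$.
The next three lemmas are stated under the assumptions of Theorem \ref{th:alg}.

\begin{lemma}\label{lem:system}
The vector $U$ satisfies $U'=(A_0+A_1/s)U$ with constant matrices $A_0$ and $A_1$.
Under $(*)$, the eigenvalues of $A_0$ are $c_1,\ldots,c_{2p}$.
If $n$ is odd, the monodromy around $s=0$ has eigenvalues in $\{1,-1\}$,
exactly one Jordan block of size two, and no larger block.
\end{lemma}

\begin{lemma}\label{lem:irred}
The group $\mathcal G$ acts irreducibly on $\mathcal S$.
\end{lemma}

\begin{lemma}\label{lem:rankone}
The group $\mathcal G^0$ acts irreducibly on $\mathcal S$, and $\mathfrak g$ contains an element of rank one.
\end{lemma}

{\it Proof of Theorem \ref{th:alg}}\/.
Write the element of rank one as $u\mapsto\ell(u)u_0$, with a linear form $\ell$.
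Since $\mathcal G^0$ is connected and acts irreducibly,
the elements $\gamma\in\mathcal G^0$ with $\ell(\gamma^{-1}G)\ne0$ form a dense open set.
Conjugating the element of rank one by such a $\gamma$, we get $\gamma u_0\in\mathfrak gG$.
By density, $\mathfrak gG$ contains $\mathcal G^0u_0$, which spans $\mathcal S$.
Hence the orbit of $G$ has dimension $d$.
By (A3), the entries of $G$ are algebraically independent over $\C(s)$.
Their values at $s=1$ are algebraically independent by Lemma \ref{lem:E} and (A1).
The remaining claims follow from Theorem \ref{th:lin}.
\QED

{\it Proof of Lemma \ref{lem:system}}\/.
Put $b=1$ for $v=(z-\lambda_i)^{-1}$, and put $b=-\beta_i/(z-\lambda_i)$ for $v=\beta_i(z-\lambda_i)^{-2}$.
Comparing poles, we see that $\tilde v=Wv-W'b$ lies in $V$. By (\ref{eq:nabla}),
$$ \frac d{ds}[v]=[Wv]=[\tilde v]+\frac1s\,[-b'-b\,\Phi'/\Phi]. $$
In the first case, the last integrand is $\frac12\sum_l(z-\lambda_l)^{-1}$.
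In the second case, it is $-\frac32v$ plus a combination of simple poles.
This gives the system.
It also shows that $A_1$ is diagonalizable,
with eigenvalues $p/2$, $0$, $-3/2$ of multiplicities $1$, $p-1$, $a$.

Under $(*)$, the function $W'$ has $2p$ distinct zeros,
and evaluation at them identifies $V\otimes\C$ with $\C^{2p}$.
At these points $\tilde v=Wv$. So the eigenvalues of $A_0$ are the $c_j$.

Let $n$ be odd, so that $p/2$ is an integer.
The only distinct eigenvalues of $A_1$ which differ by an integer are $0$ and the simple eigenvalue $p/2$.
By (A4), the monodromy has eigenvalues in $\{1,-1\}$,
and the logarithm of its unipotent part has rank at most one.
It remains to find a solution which contains $\log s$.

Replace $\mathcal C$ by a contour which comes from $-\infty$ along the real axis,
goes around $\lambda_1$ only, and returns to $-\infty$.
Then (\ref{eq:nabla}) still holds, so we obtain another solution.
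Since $\Phi$ changes sign around $\lambda_1$, its first entry is
$$ 2\int_{-\infty}^{z_1}\frac{\Phi\,e^{sW}}{z-\lambda_1}\,dz+(\mbox{an entire function of }s), $$
where $z_1$ is a large negative number.
In the coordinate $w=W(z)$, the integrand is $\pm w^{-p/2-1}(1+O(1/w))e^{sw}dw$.
Hence the derivative of order $p/2$ of this entry is asymptotic to $\pm2\log s$ as $s\to+0$.
This cannot happen for a Laurent series in $s^{1/2}$.
\QED

{\it Proof of Lemma \ref{lem:irred}}\/.
Let $w$ act on $\mathcal E=\C(z)\Phi$ as multiplication by $W$,
and let $\partial_w$ act as $(1/W')\,d/dz$.
Then $\mathcal E$ is a differential module of dimension $a+1$ over $\C(w)$.

{\it Step 1. The module $\mathcal E$ is irreducible.}
The $a+1$ branches of $W^{-1}$, each with a choice of the sign of $\Phi$,
give a basis $e_0,\ldots,e_a$ of its local solutions.
Let $e_0$ correspond to the branch which tends to $z=\infty$ as $w\to\infty$.
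The monodromy group consists of signed permutation matrices
and permutes the lines $\C e_j$ transitively.
The loop around $w=\infty$ acts as ${\rm diag}((-1)^p,-1,\ldots,-1)$.
It suffices to show that this group acts irreducibly.

If $n$ is odd, the negative of this diagonal matrix is the reflection in $e_0$.
Its conjugates are the reflections in all the $e_j$.
An invariant subspace is therefore spanned by some of the $e_j$,
and by transitivity it is zero or the whole space.

Under $(*)$, the group is generated by loops around the $c_j$.
The fiber over $c_j$ has one double point and no other multiple point,
and $\Phi$ is unramified on this fiber.
So each generator is a reflection in a vector $e_i\pm e_l$, which we call a root.
By transitivity, the pairs $\{i,l\}$ are the edges of a connected graph on $p+1\ge3$ vertices.
Two roots whose edges share exactly one vertex are not orthogonal.
An invariant subspace contains a given root or is orthogonal to it.
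Hence it contains all the roots or is orthogonal to all of them.
A vector orthogonal to all the roots is fixed by the group.
The loop around infinity forces its coordinates at $e_1,\ldots,e_p$ to vanish,
and by transitivity the vector is zero.
Thus the roots span the space, and the action is irreducible.

{\it Step 2. A simple module over the Weyl algebra.}
Put
$$ \Lambda=\C\big[z,\ (z-\lambda_i)^{-1}\ (\beta_i\ne0)\big]\,\frac{\Phi}{QW'},\qquad
   \mathcal P=\C\langle w,\partial_w\rangle\Lambda\subset\mathcal E . $$
The ring in this formula is the integral closure of $\C[W]$ in $\C(z)$.
So $\Lambda$ is finitely generated over $\C[w]$.
We claim that $\mathcal P$ is simple.

Let $\mathcal P_1\ne0$ be a submodule.
By Step 1, there is a non-zero $\psi\in\C[w]$ with $\psi\Lambda\subset\mathcal P_1$.
Enlarging $\psi$, we may assume that the zero set $Z$ of $\psi(W(z))$
contains the zeros of $W'$ and the $\lambda_i$ with $\beta_i=0$.
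At $\zeta\in Z$, take $\mu$ and $\nu$ as in the proof of Lemma \ref{lem:indep},
and take a local coordinate $u$ with $u^{\mu+1}=w-W(\zeta)$.
The elements of $\Lambda$ are series in the monomials $u^j$, $j=\nu,\nu+1,\ldots$.
By the Chinese remainder theorem, any finite parts of these series
at the points of $Z$ can be prescribed.
The quotient $\Lambda/\psi\Lambda$ is the direct sum over $\zeta\in Z$ of spaces of truncated series.

Here $\nu=-\mu$ or $\nu\in\frac12+{\bf Z}$, because all $m_i=1$.
So $j/(\mu+1)$ is never a negative integer.
It follows that $\partial_w^Nu^{j+N(\mu+1)}$ is a non-zero multiple of $u^j$ for every $N$.
Fix $\zeta$ and $j$, and take $N$ large.
Choose $\eta\in\Lambda$ which agrees, to sufficiently high order,
with $u^{j+N(\mu+1)}$ at $\zeta$ and with $0$ at the other points of $Z$.
Then $\eta\in\psi\Lambda$ and $\partial_w^N\eta\in\Lambda\cap\mathcal P_1$.
The class of $\partial_w^N\eta$ in $\Lambda/\psi\Lambda$ is
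a non-zero multiple of $u^j$ at $\zeta$ and is zero at the other points.
These classes span $\Lambda/\psi\Lambda$.
Hence $\Lambda\subset\mathcal P_1$, and the claim follows.

{\it Step 3. The Laplace transform.}
Let $\mathcal N$ be the $\C(s)$-span of the entries of $U$.
By Lemma \ref{lem:indep}, it is the differential module of the system for $U$.
Take $\mathcal C$ outside a disk which contains the $\lambda_i$ and the zeros of $W'$.
The map $\eta\mapsto\int_{\mathcal C}\eta\,e^{sW}W'dz$ on $\mathcal P$
turns $w$ into $d/ds$ and $\partial_w$ into $-s$.
By Lemma \ref{lem:rep}, its image lies in $\mathcal N$ and spans $\mathcal N$ over $\C(s)$.
By Step 2, the image is a simple $\C\langle s,d/ds\rangle$-module.
Clearing denominators, we see that a non-zero differential submodule of $\mathcal N$
meets the image non-trivially, and hence contains it.
Thus $\mathcal N$ is irreducible.
The factor $s^{1-p/2}$ does not affect irreducibility, so the lemma follows from (A3).
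\QED

{\it Proof of Lemma \ref{lem:rankone}}\/.
Suppose that $\mathcal G^0$ acts reducibly.
The action is semisimple by Lemma \ref{lem:irred} and Clifford's theorem,
so ${\rm End}_{\mathcal G^0}(\mathcal S)$ has dimension greater than one.
The finite cyclic group $\mathcal G/\mathcal G^0$ acts on this space and fixes only the scalars.
It has therefore an eigenvector with a non-trivial character,
and this eigenvector is invertible by Schur's lemma.
By (A3), the system is equivalent to its twist by $s^\alpha$ for some $\alpha\in{\bf Q}\setminus{\bf Z}$.
For odd $n$, the twist changes the eigenvalue of the unique Jordan block of size two of the monodromy.
Under $(*)$, it changes the exponents $\alpha_j$ of (A5) modulo ${\bf Z}$.
Both are impossible. Hence $\mathcal G^0$ acts irreducibly.

For odd $n$, the square of the monodromy is a unipotent element of $\mathcal G$.
Its logarithm lies in $\mathfrak g$ and has rank one by Lemma \ref{lem:system}.

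Under $(*)$, we use the basis and the torus of (A5).
The algebra $\mathfrak g$ is a sum of weight spaces for conjugation by this torus.
The matrix unit at the position $(i,j)$ has weight $c_i-c_j$.
By $(*)$, each weight space of ${\rm End}(\mathcal S)$ with non-zero weight is spanned by one matrix unit.
As $\mathfrak g$ acts irreducibly, it does not consist of diagonal matrices.
Hence it contains a matrix unit.
\QED

For even $n$, an additional hypothesis such as $(*)$ is needed.
The identity in the next proof is an instance of
the quadratic relations for confluent hypergeometric integrals (see \cite{MMT}).

\begin{proposition}\label{prop:even}
Let $n$ be even, and let $(x,y)$ be a real algebraic point such that $x$ has $n+1$ distinct eigenvalues.
Suppose that $\lambda_i=-\lambda_{p+1-i}$ and $\beta_i=\beta_{p+1-i}$ for all $i$.
Then $\langle g_1\rangle_1,\ldots,\langle g_d\rangle_1$ are algebraically dependent.
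\end{proposition}

{\it Proof}\/.
Take for $\mathcal C$ the two rays from a point $b>\lambda_p$ with arguments $\pm3\pi/4$,
and put $\mathcal C'=-\mathcal C$.
The contours cross at $\pm b\sqrt{-1}$, with opposite intersection signs.
On $\mathcal C'$, use the branch of $\Phi$ which agrees with the previous one in the upper half plane.
The two branches differ by $(-1)^p=-1$ in the lower half plane.
Put $\omega=\Phi e^{sW}$ and $\chi=\omega'/\omega$. We have
$$ \frac{\omega(z)}{\omega(z')}\,\frac{\chi(z)-\chi(z')}{z-z'}\,dz\wedge dz'
   =d\Big(\frac{\omega(z)}{\omega(z')}\,\frac{dz'-dz}{z-z'}\Big). $$
Integrate over $\mathcal C\times\mathcal C'$,
and apply Stokes' theorem outside small disks around the two crossings.
The two boundary terms add, and the integral is $\pm4\pi\sqrt{-1}$.

The divided difference of $\chi$ is a finite sum of products $v(z)\tilde v(z')$ with $v,\tilde v\in\mathcal O[s]$.
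By the assumption, $W$ is odd and $1/\Phi(-z)$ is a constant multiple of $\Phi(z)\prod_i(z-\lambda_i)$.
After the substitution $z'\mapsto-z'$, Lemma \ref{lem:rep} expresses the integral
as a quadratic form in $G(s)$ with coefficients in $\C[s,s^{-1}]$.
So the entries of $G$ are algebraically dependent over $\C(s)$.
They are dependent over $\Qb(s)$, because their Taylor coefficients are algebraic.
We conclude by (A1).
\QED

\section{Application to the Maximum Likelihood Estimate}\label{sec:mle}

Let $S_i$ and $S_{ij}$ be the first and second moments of a sample on $S^n(1)$.
A maximum likelihood estimate for the Fisher-Bingham family is a real stationary point of
\begin{equation}\label{eq:obj}
 F(x,y,1)\exp\Big(-\sum_{i\le j}S_{ij}x_{ij}-\sum_iS_iy_i\Big).
\end{equation}
For Gaussian mixtures, Am\'endola, Drton and Sturmfels \cite{ADS}
showed that estimates from rational data can be transcendental.
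In our case, this happens for all algebraic data, with one trivial exception.

\begin{corollary}
Let $n\ge1$, and let all $S_i$ and $S_{ij}$ be algebraic.
If a real stationary point $(x,y)$ of (\ref{eq:obj}) is algebraic,
then $x$ is a scalar matrix and $y=0$.
\end{corollary}

{\it Proof}\/.
At a stationary point, we have $\langle t_it_j\rangle_1=S_{ij}\langle1\rangle_1$
and $\langle t_i\rangle_1=S_i\langle1\rangle_1$.
The polynomials $g_j$ have degree at most two and algebraic coefficients.
So each $\langle g_j\rangle_1$ is an algebraic multiple of $\langle1\rangle_1$.
Theorem \ref{th:lin} gives $d=1$, that is, $k=1$ and $a=0$.
\QED

For example, the moments of the astronomical data in \cite{HGD} are rational, and $S_3=-0.0762\ne0$.
The estimate approximated there has a transcendental coordinate,
however the ambiguity of adding a scalar matrix to $x$ is fixed.

\section{Appendix: $E$-functions and Differential Galois Groups}

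We collect the known facts used above.
A series $\sum_ja_js^j/j!$ with algebraic $a_j$ is an {\it $E$-function}
when it satisfies a non-zero linear differential equation over $\Qb(s)$,
and the conjugates of $a_j$ and a common denominator of $a_0,\ldots,a_j$
grow at most geometrically in $j$.
In (A1) and (A2), $G(s)$ is a vector of $E$-functions
with $G'=AG$, where $A$ has entries in $\Qb[s,s^{-1}]$.

\begin{description}
\item[(A1)] (Siegel--Shidlovskii; see \cite[Theorem 1.1]{Beukers}.)
The transcendence degree of the entries of $G(1)$ over $\Qb$
equals that of the entries of $G(s)$ over $\Qb(s)$.

\item[(A2)] (Beukers \cite[Corollary 1.4]{Beukers}.)
If the entries of $G(s)$ are linearly independent over $\Qb(s)$,
then those of $G(1)$ are linearly independent over $\Qb$.
\end{description}

The remaining facts concern a system with coefficients in $\C[s,s^{-1}]$
and its differential Galois group $\mathcal G$ over $\C(s)$.
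See \cite[Chapters 1--3 and 8]{PS}, and \cite[Section 16]{IY} for (A4).

\begin{description}
\item[(A3)] The transcendence degree over $\C(s)$ of the entries of a solution
equals the dimension of its $\mathcal G$-orbit.
The group acts irreducibly if and only if the differential module is irreducible.
It contains the monodromy.
The fixed field of $\mathcal G^0$ is a finite extension of $\C(s)$ unramified outside $0$ and $\infty$,
so it is $\C(s^{1/m})$ for some $m$.
Thus $\mathcal G/\mathcal G^0$ is cyclic.
Twisting by one of its non-trivial characters corresponds to
multiplying the solutions by $s^\alpha$ with $\alpha\in{\bf Q}\setminus{\bf Z}$.

\item[(A4)] If $A_1$ is diagonalizable, the monodromy of $U'=(A_0+A_1/s)U$ around $0$
is conjugate to the product of the commuting matrices
$\exp(2\pi\sqrt{-1}A_1)$ and $\exp(2\pi\sqrt{-1}N)$.
Here $N$ maps the eigenspace of $A_1$ for $b$
into the sum of the eigenspaces for $b+1,b+2,\ldots$.

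\item[(A5)] If $A_0$ has distinct eigenvalues $c_j$,
the same system has a basis of formal solutions $e^{c_js}s^{\alpha_j}u_j(1/s)$ at infinity,
where the $u_j$ are vectors of power series.
The pairs $(c_j,\ \alpha_j\bmod{\bf Z})$ are invariant under equivalence over $\C(s)$.
The group $\mathcal G$ contains the exponential torus.
Its character group is $\sum_j{\bf Z}c_j$,
and it acts on the $j$-th solution through the character $c_j$.
\end{description}

\end{document}
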